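# A SMALL MODEL FOR THE DUAL FUNCTION OF A CONVEX QUADRATIC PROBLEM WITH TWO QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variables are needed to reproduce the dual function of a strictly convex quadratic minimization problem with two convex quadratic constraints. The multipliers range over $[\kappa^{-1},\kappa]$, and the error $\varepsilon$ is measured relative to the part of the dual function that is independent of the radii, normalized to vanish at zero. For small fixed $\varepsilon$, a restriction to a subspace can require a dimension of order $\log^2\kappa$. For any data, we construct another problem of the same form that needs only $O(\varepsilon^{-2}\log\kappa+\varepsilon^{-1}\log\kappa\log\log\kappa)$ variables. For small fixed $\varepsilon$, this is optimal up to the factor $\log\log\kappa$, and it is nearly the number needed for a single constraint. With $m\ge3$ constraints, at least $(\log\kappa)^{m/2-o(1)}$ variables are needed in the worst case.

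## §1. The Problem

We consider the subproblem of Celis, Dennis and Tapia (1985),

$$\min_{d\in\mathbb R^n}\ \Phi(d)\equiv g^Td+\tfrac12d^TBd\quad\text{subject to}\quad\|d\|\le\Delta,\quad\|A^Td+c\|\le\xi,\tag{1.1}$$

where $B$ is positive definite and the norms are Euclidean. Yuan (1991) solves it by maximizing the dual function

$$\Psi(\lambda,\mu)=\min_d\Big\{\Phi(d)+\tfrac12\lambda(\|d\|^2-\Delta^2)+\tfrac12\mu(\|A^Td+c\|^2-\xi^2)\Big\}.\tag{1.2}$$

This function has two arguments, however large $n$ is. In a trust region method, moreover, a fixed relative accuracy is enough, as in Yuan's stopping rule (3.26)–(3.27). We therefore ask how many primal variables are needed to reproduce $\Psi$ to such an accuracy.

By a *system with $m$ constraints* we mean a tuple $q=(q_0,\dots,q_m)$ of nonnegative quadratic functions on $\mathbb R^n$. For $t_0,\dots,t_m>0$ we define

$$F_q(t)=\min_d\sum_{j=0}^mt_jq_j(d).\tag{1.3}$$

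Problem (1.1) gives the system

$$q_0=2(\Phi-\min\Phi),\qquad q_1=\|d\|^2,\qquad q_2=\|A^Td+c\|^2,$$

which we call *standard*. For it,

$$2\Psi(\lambda,\mu)=2\Psi(0,0)+F_q(1,\lambda,\mu)-\lambda\Delta^2-\mu\xi^2.\tag{1.4}$$

Thus $F_q$ describes the dual functions for all radii at once. A system $\tilde q$, in any number of variables, is a *$(\kappa,\varepsilon)$-model* of $q$ if

$$e^{-\varepsilon}F_q(t)\le F_{\tilde q}(t)\le e^{\varepsilon}F_q(t)\qquad\text{for all }t\in[\kappa^{-1},\kappa]^{m+1}.\tag{1.5}$$

The usual way to make a problem smaller is to restrict $d$ to a subspace (for example, see Gould et al., 1999; Grapiglia et al., 2013; and Al Daas and Gould, 2025). Place a grid of spacing $\varepsilon$ in the variables $\log(t_j/t_0)$, and restrict $q$ to the span of minimizers of (1.3) at the grid points. Since $F_q$ is increasing and homogeneous, this gives a model with $O(\varepsilon^{-1}\log\kappa)^m$ variables.

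Logarithmic sampling of this kind is familiar from reduced basis methods (Maday et al., 2002). Cohen et al. (2023) obtain errors that decay exponentially with the degree of a local expansion, but these expansions still take one space for each dyadic box of parameters.

We show that the exponent $m$ cannot be improved by any choice of subspace. For $m=2$, however, it can be halved by a model that is not a restriction. The worst-case numbers of variables, for fixed $m$, sufficiently small fixed $\varepsilon$ and $\kappa\to\infty$, are as follows.

| Constraints | Restrictions to affine subspaces | Arbitrary models |
|---|---|---|
| $m=1$ | $\Theta(\log\kappa)$ | $\Theta(\log\kappa)$ |
| $m=2$ | $\Theta(\log^2\kappa)$ | $\Omega(\log\kappa)$ and $O(\log\kappa\log\log\kappa)$ |
| $m\ge3$ | $\Theta(\log^m\kappa)$ | $\Omega\big((\log\kappa)^{m/2}/\sqrt{\log\log\kappa}\big)$ |

The main result is the upper bound for $m=2$. We know of no earlier bound with an exponent below two.

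Functions of the form (1.3) belong to the class studied by Bessmertnyĭ (2002). Our construction ends with a known form of the theorem of Helton and Vinnikov (2007), which turns suitable pairs of ternary polynomials into matrices. The new step is to approximate $F_q$ by the ratio of such a pair, of degree nearly linear in $\log\kappa$. Related approximation theorems, without degree bounds, are known for inner functions on the bidisk (Rudin, 1969; Alpay et al., 2023).

Section 2 collects the properties of dual functions that we need. The model is constructed in Section 3, and its accuracy is established in Section 4. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## §2. Dual Theory

In Sections 2–4 we take $m=2$ and write $F=F_q$. The letter $C$ and the symbol $O$ refer to absolute constants. If $F$ vanishes at one point, then the $q_j$ have a common zero, and $\tilde q_0=\tilde q_1=\tilde q_2=d^2$ on $\mathbb R$ is a model. So we assume that $F>0$.

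Let $\mathbb H$ be the open upper half-plane and let $\mathbf 1=(1,1,1)$. For $u=x+iy\in\mathbb C^3$, with $x$ and $y$ real, we write

$$e^u=(e^{u_0},e^{u_1},e^{u_2}),\qquad\langle u\rangle=\tfrac13(u_0+u_1+u_2),\qquad u^\circ=u-\langle u\rangle\mathbf 1.$$

The product $u\cdot v$ is bilinear, $u^2$ means $u\cdot u$, and $V$ is the plane $\{x\in\mathbb R^3:\langle x\rangle=0\}$. We often use Hurwitz's theorem: on a domain in $\mathbb C^k$, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

**Lemma 2.1.** *The function $f(x)=\log F(e^x)$ extends holomorphically to the tube $\Omega=\{u:\max y_j-\min y_j<\pi\}$, and $f(u+\tau\mathbf 1)=f(u)+\tau$. With $2\alpha=\max y_j-\min y_j$, we have*

$$\min y_j\le\operatorname{Im}f(u)\le\max y_j,\qquad|\operatorname{Re}f(u)-f(x)|\le-\log\cos\alpha.\tag{2.1}$$

*On $\mathbb R^3$, $|f(x)-f(x')|\le\|x-x'\|_\infty$, and the second derivatives of $f$ are bounded by $C$.*

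*Proof.* Each $q_j$ is constant along the null space of its Hessian, so we may assume that the sum of the Hessians is positive definite. Write $q_j(d)=z^TS_jz$, where $z=(1,d)$ and $S_j\succeq0$, and let $S(t)=\sum t_jS_j$.

For $t=e^u$ with $u\in\Omega$, the $t_j$ lie in an open half-plane bounded by a line through the origin. Hence the trailing $n\times n$ block of $S(t)$ is nonsingular. The equation $S(t)z(t)=(F(t),0,\dots,0)^T$, where $z(t)$ has first component 1, then extends $F$ holomorphically and homogeneously.

Let $|t|=(|t_0|,|t_1|,|t_2|)$ and $\omega_j=z(t)^*S_jz(t)\ge0$. We have

$$F(t)=\sum t_j\omega_j=z(|t|)^TS(t)z(t),\qquad\sum|t_j|\omega_j\ge F(|t|).$$

The first expression for $F(t)$ gives the bounds on its argument, and also $|F(t)|\ge\cos\alpha\sum|t_j|\omega_j$. The second, with the Cauchy–Schwarz inequality, gives $|F(t)|^2\le F(|t|)\sum|t_j|\omega_j$. These inequalities imply (2.1).

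The Lipschitz bound follows from monotonicity and homogeneity. Consequently $|f(u)-f(x')|\le C$ whenever $x'$ is real and $\|u-x'\|\le1$, and Cauchy's estimates bound the derivatives. ∎

The next lemma is known in substance; see Helton and Vinnikov (2007) and Plaumann and Vinzant (2013). We prove the form that we need by the method of Grinshpan et al. (2016).

That method uses the matrix Fejér–Riesz theorem (see Rosenblum and Rovnyak, 1985). If a square matrix polynomial $H(y)$ is positive semidefinite for real $y$ and $\det H\not\equiv0$, then $H(y)=U(y)^*U(y)$ for real $y$, where $U$ is a square complex matrix polynomial that is nonsingular in $\mathbb H$.

**Lemma 2.2.** *Let $P$ and $Q$ be real forms in $(t_0,t_1,t_2)$, of degrees $D-1$ and $D$, that are positive on the open positive orthant. If $Q(t)+sP(t)\ne0$ for all $(t,s)\in\mathbb H^4$, then $Q/P=F_{\tilde q}$ for a system $\tilde q$ in at most $2D-2$ variables.*

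*Proof.* Letting $s\to0$ shows that $Q$ is zero-free in $\mathbb H^3$, and the hypothesis then gives $\operatorname{Im}(P/Q)\le0$ there. These properties survive the cancellation of common factors, so we assume that $P$ and $Q$ are coprime.

In this proof $x$ and $y$ are scalars. Put $t=(x,x+y,x+1)$ with $y$ real. As a polynomial in $x$, $Q$ has leading coefficient $Q(\mathbf 1)$ and only real roots $x_j$. They satisfy $|x_j|\le1+|y|$, because otherwise $t$ or $-t$ would be positive. Except for finitely many $y$, there is no common root with $P$, so

$$\frac PQ=\sum_{j=1}^D\frac{w_j}{x-x_j}=\sum_{l\ge0}\frac{m_l(y)}{x^{l+1}}$$

with distinct $x_j$ and positive $w_j$. The $m_l$ are polynomials, and $m_0$ is constant.

The matrix $H(y)=(m_{j+l}(y))_{0\le j,l<D}$ is the Gram matrix of $1,x,\dots,x^{D-1}$ for the weights $w_j$ at the points $x_j$. It therefore has a factorization $H=U^*U$ as above. Let $K(y)$ be the matrix, in this basis, of multiplication by $x$ modulo $Q$. Then $K$ is a polynomial in $y$, $HK$ is symmetric, and the first entry of $HK^l$ is $m_l$.

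The rational matrix $X=UKU^{-1}$ has no poles in $\mathbb H$. For all but finitely many real $y$ it is Hermitian with eigenvalues $x_j$, so $\|X(y)\|\le1+|y|$. Thus it has no real poles and, by reflection, no poles at all. It follows that $X=X_0+yX_1$ with $X_0$ and $X_1$ Hermitian.

The first column $v$ of $U$ is a polynomial of constant norm on the real line, so it is constant. Moreover $v^*X^lv=m_l$. By homogeneity, the pencil $S(t)=t_0I-(t_1-t_0)X_1-(t_2-t_0)X_0$ satisfies

$$\det S(t)=Q(t)/Q(\mathbf 1),\qquad v^*S(t)^{-1}v=P(t)/Q(t).$$

Since $S(\mathbf 1)=I$ and $Q>0$ on the open orthant, $S(t)$ is positive definite there. Its three coefficients are therefore positive semidefinite. Finally,

$$Q(t)/P(t)=\min\{w^*S(t)w:\ w\in\mathbb C^D,\ v^*w=1\},$$

and the minimum is taken over an affine space of real dimension $2D-2$. ∎

**Lemma 2.3.** *If $q$ is a system in $N$ variables, then $F_q$ is a limit, uniformly on compact subsets of the open orthant, of functions $F_{\tilde q}$ with $\tilde q$ standard in $N+2$ variables.*

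*Proof.* Let $q_j$ attain its minimum $\sigma_j$ at $d_j$. With two new variables $a,b$ and a parameter $\tau>0$, set $\tilde q_2=q_2(d)$ and

$$\begin{aligned}\tilde q_0&=q_0(d)-\sigma_0+\tau\|d-d_0\|^2+(\sigma_0+\tau)(1-a)^2+b^2/\tau,\\ \tilde q_1&=q_1(d)-\sigma_1+\tau\|d-d_1\|^2+(\sigma_1+\tau)(1-b)^2+a^2/\tau.\end{aligned}$$

The minimizations over $d$, $a$ and $b$ separate, and they show that $F_{\tilde q}\to F_q$ locally uniformly as $\tau\to0$. Both $\tilde q_0$ and $\tilde q_1$ are strictly convex with minimum zero, and every nonnegative quadratic has the form $\|A^Td+c\|^2$. So an affine change of variables makes $\tilde q$ standard. ∎

## §3. A Reduction Algorithm

We look for polynomials to which Lemma 2.2 applies. Let $0<\delta\le\frac12$ and $0<h\le1$, and define

$$\phi(u)=\exp f(u-\delta u^\circ).\tag{3.1}$$

This function is holomorphic near the closure of $\Omega$, and $\phi(u+\tau\mathbf 1)=e^\tau\phi(u)$. For $l=0,1$, let $\Lambda_l=\{\nu\in\mathbb Z^3:\nu_0+\nu_1+\nu_2=l\}$. We define the Laurent series

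$$P(t)=\sum_{\nu\in\Lambda_0}e^{-h\|\nu^\circ\|^2/2}\,t^\nu,\qquad Q(t)=\sum_{\nu\in\Lambda_1}e^{-h\|\nu^\circ\|^2/2}\,\phi(h\nu^\circ)\,t^\nu,\tag{3.2}$$

which converge whenever $t_0t_1t_2\neq0$. Note that $\phi(h\nu^\circ)=F(e^{(1-\delta)h\nu^\circ})$ is a value of the given function.

For positive $t$, the main terms are those with $h\nu^\circ$ near $(\log t)^\circ$, so $\chi=Q/P$ is a local average of $F$. About $h^{-1}\log\kappa$ exponents in each direction cover the range (1.5). The degree can therefore be linear in $h^{-1}\log\kappa$, although the number of coefficients is quadratic. Concave exponents of this kind also occur in the curves of Speyer (2005).

We truncate the series by the weights

$$\gamma(\nu)=\gamma_{\nu_0}\gamma_{\nu_1}\gamma_{\nu_2},\qquad\gamma_l=\frac{M!\,M^l}{(M+l)!}\quad(l\ge-M),\qquad\gamma_l=0\quad(l<-M).\tag{3.3}$$

**Algorithm 3.1.**

*Step 0.* Given $\kappa\ge3$ and a small $\varepsilon>0$, set
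$$L=\log\kappa,\qquad\delta=\varepsilon/L,\qquad h^{-1}=C_1(\varepsilon^{-1}+\log L),\qquad M=\lceil L/(h\varepsilon)\rceil.$$

*Step 1.* Multiply the coefficient of $t^\nu$ in each series (3.2) by $\gamma(\nu)$. Multiply both results by $(t_0t_1t_2)^M$, to obtain forms $\hat P$ and $\hat Q$ of degrees $3M$ and $3M+1$.

*Step 2.* Apply Lemma 2.2 to $\hat P$ and $\hat Q$, to obtain a system in at most $6M$ variables.

*Step 3.* Apply Lemma 2.3, to obtain a standard system in at most $6M+2$ variables whose function is within a factor $e^{\varepsilon}$ of $\hat Q/\hat P$ on $[\kappa^{-1},\kappa]^3$.

The absolute constant $C_1\ge1$ is chosen so that

$$\eta\equiv e^{-1/(2h)}\le\delta^3/C_0,\tag{3.4}$$

where $C_0$ is the absolute constant required in Lemma 3.3. The rest of this section shows that the hypothesis of Lemma 2.2 holds in Step 2.

We use the entire function

$$G(u)=\frac{e^{\langle u\rangle}}{2\pi h}\int_V\phi(v)\,e^{-(v-u^\circ)^2/(2h)}\,dv.\tag{3.5}$$

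It satisfies $G(\bar u)=\overline{G(u)}$. We call $u=x+iy$ a *corner* if $y\in\{0,\pi\}^3$ and $y^\circ\ne0$. In that case $e^u$ is real with components of both signs.

**Lemma 3.2.** *We have $G(x)=(1+O(h))\phi(x)$ for real $x$, and*

$$|G(u)|\le C\phi(x)\exp\big\{(\|y^\circ\|-1)_+^2/(2h)\big\}\qquad(u\in\mathbb C^3).\tag{3.6}$$

*At every corner,*

$$|G(u)|\le C\delta^{-1}\phi(x),\qquad\operatorname{Im}G(u)\ge C^{-1}\delta^2\phi(x).\tag{3.7}$$

*Proof.* Let $Z$ be a standard Gaussian vector in $V$, so that $G(x)=\mathbb E\,\phi(x+\sqrt hZ)$. By Lemma 2.1, $\log\phi$ is 1-Lipschitz on $\mathbb R^3$ and has bounded second derivatives. Hence $C^{-1}\phi(x)\le G(x)\le C\phi(x)$, and Taylor's formula gives the first assertion.

Let $y'$ be the point of the unit disk of $V$ nearest to $y^\circ$. By (2.1), $|\phi(v+iy')|\le C\phi(v)$. Shifting the plane of integration in (3.5) to $V+iy'$ gives (3.6).

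At a corner, shifting it to $V+iy^\circ$ gives $G(u)=\mathbb E\,\phi(u+\sqrt hZ)$. The imaginary parts of the components of $u-\delta u^\circ$ lie in $[\delta\pi/3,\ \pi-\delta\pi/3]$, and their spread is $(1-\delta)\pi$. Thus (2.1) gives

$$|\phi(u)|\le\delta^{-1}\phi(x),\qquad\operatorname{Im}\phi(u)\ge\tfrac23\delta^2\phi(x).$$

These bounds hold at each corner $u+\sqrt hZ$, and averaging them proves (3.7). ∎

The lattice $\Lambda_0$ has covolume $\sqrt3$ in $V$, and its dual lattice is $\{k^\circ:k\in\mathbb Z^3\}$. Poisson summation in (3.2) gives

$$P(e^u)=\frac{2\pi}{\sqrt3\,h}e^{(u^\circ)^2/(2h)}\,\theta(u),\qquad Q(e^u)=\frac{2\pi}{\sqrt3\,h}e^{(u^\circ)^2/(2h)}\,\Gamma(u),\tag{3.8}$$

where, with $k$ running over $\mathbb Z^3/\mathbb Z\mathbf 1$,

$$\theta(u)=\sum_k\rho_k(u),\qquad\Gamma(u)=\sum_k\rho_k(u)\,G(u+2\pi ik),\qquad\rho_k(u)=\exp\frac{2\pi i\,k^\circ\!\cdot u-2\pi^2\|k^\circ\|^2}{h}.$$

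The phase $e^{2\pi i\langle k\rangle}$, which arises because $\Lambda_1$ is a translate of $\Lambda_0$, is contained in the first factor of (3.5). The function $\theta$ has period $3h$ in each $u_j$.

Put $w_k=\|y^\circ+2\pi k^\circ\|$. Then $|\rho_k|=\exp\{(\|y^\circ\|^2-w_k^2)/(2h)\}$, and (3.6) yields

$$|\rho_k(u)|\Big(1+\frac{|G(u+2\pi ik)|}{\phi(x)}\Big)\le C\exp\frac{\|y^\circ\|^2+1-2w_k}{2h}.\tag{3.9}$$

**Lemma 3.3.** *Suppose that (3.4) holds with $C_0$ sufficiently large. Then*

1) *$\chi(e^x)=(1+O(h))\phi(x)$ for all real $x$;*

2) *for nonzero real $t_0$ and $t_1$, every nonzero real zero of $P(t_0,t_1,\cdot)$ is simple, and $\chi(t_0,t_1,\cdot)$ has a negative residue there.*

*Proof.* If $y^\circ=0$, then $w_k\ge2\pi\sqrt{2/3}$ for every $k\neq0$. By (3.9), $\theta=1+O(\eta)$ and $\Gamma=G(u)+O(\eta\phi(x))$. With Lemma 3.2 this proves 1). It also shows that the zeros in 2) occur only at corners.

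Let $u$ be a corner. Writing $y+2\pi k=\pi p$, we have

$$w_k^2=\frac{\pi^2}3\sum_{j<l}(p_j-p_l)^2,$$

and exactly two of the three differences are odd. Hence $w_k^2=2\pi^2/3=\|y^\circ\|^2$ for the two classes $k=0$ and $k=-y/\pi$, and $w_k^2\ge2\pi^2$ for all the others.

Since $2\pi^2/3+1-2\sqrt2\,\pi<-1$, the right-hand sides of (3.9) for the other classes sum to $O(\eta)$. This remains true after multiplication by $1+\|k^\circ\|$. For $k=-y/\pi$ we have $u+2\pi ik=\bar u$; write $\rho$ for the corresponding $\rho_k$. Then

$$\theta=1+\rho+O(\eta),\qquad\Gamma=G(u)+\rho\,\overline{G(u)}+O(\eta\phi(x)),\qquad\frac{\partial\theta}{\partial u_2}=\frac{2i}h\big(-y_2^\circ\rho+O(\eta)\big).$$

At a zero of $P$ we have $\rho=-1+O(\eta)$. As $|y_2^\circ|\ge\pi/3$, the zero is simple. By (3.7) and (3.8), the residue of $\chi$ is

$$\frac{t_2\,\Gamma}{\partial\theta/\partial u_2}=h\,t_2\,\frac{\operatorname{Im}G(u)+O(\eta\delta^{-1}\phi(x))}{y_2^\circ+O(\eta)}=\frac{h\,t_2\operatorname{Im}G(u)}{y_2^\circ}\,\big(1+O(\eta\delta^{-3})\big).$$

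The residue is real, because $P$ and $Q$ have real coefficients. The numbers $t_2$ and $y_2^\circ$ have opposite signs, so it is negative when $C_0$ is large. ∎

**Lemma 3.4.** *The function $Q(t)+sP(t)$ has no zeros in $\mathbb H^4$.*

*Proof.* First we consider $P$. It is the constant term in $z$ of $\vartheta(t_0z)\vartheta(t_1z)\vartheta(t_2z)$, where $\vartheta(z)=\sum_le^{-hl^2/2}z^l$. By Jacobi's triple product, $\vartheta$ is a locally uniform limit, as $N\to\infty$, of constant multiples of

$$z^{-N}\prod_{l=1-N}^N\big(1+e^{-h(l-1/2)}z\big).$$

So $P$ is a limit of constant multiples of $(t_0t_1t_2)^{-N}E_N(t)$, where $E_N$ is the elementary symmetric function of degree $3N$ in the $6N$ numbers $e^{-h(l-1/2)}t_j$. The Gauss–Lucas theorem shows that $E_N\neq0$ when these numbers lie in $\mathbb H$. Hence $P$ is zero-free in $\mathbb H^3$.

By Lemma 3.3, $P$ does not vanish identically when $t_0$, $t_1$ or both are fixed at nonzero real values. Hurwitz's theorem now gives

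$$P(t)\ne0\qquad\text{if }t_0,t_1\in\overline{\mathbb H}\setminus\{0\}\text{ and }t_2\in\mathbb H.\tag{3.10}$$

It remains to prove that $\operatorname{Im}\chi\ge0$ in $\mathbb H^3$. Consider $\chi$ as a function of one variable $z=t_j\in\mathbb H$, in the following three cases:

- (i) $j=2$, with $t_0$ and $t_1$ real and nonzero;
- (ii) $j=1$, with $t_0$ real and nonzero and $t_2\in\mathbb H$;
- (iii) $j=0$, with $t_1,t_2\in\mathbb H$.

In each case $\chi$ is holomorphic by (3.10), and there is a closed semicircle $|z|=r$, $\operatorname{Im}z\ge0$, on which $P\ne0$. We take $y\in[0,\pi]^3$. By periodicity, $|\theta|$ is bounded away from zero on all the semicircles $|z|=re^{3hl}$, $l\in\mathbb Z$.

By (3.9), $|\Gamma|$ is at most a constant times $\phi(x)$. By (3.1), $\phi(x)$ is at most a constant times $1+|z|^{1-2\delta/3}$. The same bound therefore holds for $|\chi|$ on these semicircles, with a constant independent of $l$.

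Choose $b$ with $1-2\delta/3<b<1$. For $\tau>0$, the harmonic function

$$\operatorname{Im}\chi+\tau\operatorname{Re}\big[(-iz)^b+(-iz)^{-b}\big]$$

is positive on the semicircles with $|l|$ large. Apply the minimum principle in half-annuli and let $\tau\to0$. This gives $\operatorname{Im}\chi\ge0$ in $\mathbb H$, provided that $\liminf\operatorname{Im}\chi\ge0$ at every nonzero real point.

In case (i) this condition holds because $\chi$ is real on the real axis, apart from simple poles with negative residues. In case (ii) it follows from (3.10) and the conclusion of (i). In case (iii) it follows from (3.10) and the conclusion of (ii). ∎

The last lemma extends a classical multiplier argument of Laguerre (see Borcea and Brändén, 2009) to Laurent series. We write

$$\mathcal T\sum_{l\in\mathbb Z}a_lz^l=\sum_{l\ge0}\frac{a_l}{l!}z^l.$$

**Lemma 3.5.** *Let $W(z,w)=\sum_{l\in\mathbb Z}a_l(w)z^l$, where the $a_l$ are holomorphic in $\mathbb H^3$. Suppose that $e^{bl^2}a_l(w)$ is bounded in $l$, locally uniformly in $w$, for some $b>0$. If $W$ has no zeros in $\mathbb H^4$, then $\mathcal TW$ has no zeros there or vanishes identically. Consequently, $\hat Q+s\hat P$ has no zeros in $\mathbb H^4$.*

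*Proof.* Call a function of $z$ *stable* if it is zero-free in $\mathbb H$ or identically zero. If $p\not\equiv0$ is a stable polynomial, then $\operatorname{Im}(p'/p)\le0$ in $\mathbb H$. So $p+zp'/a$ is stable for every $a>0$. That is, multiplying the coefficient of $z^l$ by $1+l/a$ preserves stability.

Positive dilations also preserve stability. For an integer $k\ge0$, so therefore does the multiplier

$$\frac{k!}{(l+k)!}=\lim_{J\to\infty}J^{-l}\prod_{a=k+1}^{k+J}\Big(1+\frac la\Big).$$

Applied to the stable polynomial $p^{(k)}$, it gives $k!\,\mathcal T(z^{-k}p)$. Thus $\mathcal T$ preserves the stability of Laurent polynomials.

Fix $w$. Like any nonzero holomorphic function in the punctured plane, $W(\cdot,w)$ can be written as $z^kW_1(z)W_2(1/z)$, where $k\in\mathbb Z$ and $W_1,W_2$ are entire and nonzero at the origin. The decay of the coefficients gives $\log|W|\le\text{const}\,(1+\log^2|z|)$, so $W_1$ and $W_2$ have order zero. By Hadamard's theorem, $W(\cdot,w)$ is a locally uniform limit of stable Laurent polynomials. Hence $\mathcal TW(\cdot,w)$ is stable.

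Now suppose that $\mathcal TW$ vanishes at $(z_0,w_0)\in\mathbb H^4$. Choose $l$, and a ball $\mathcal U$ around $w_0$, such that $a_l\neq0$ in $\mathcal U$. For $\tau>0$, put $W_\tau=(1-i\tau z)^{|l|}W$.

For $w\in\mathcal U$, the function $W_\tau(\cdot,w)$ is stable and does not tend to zero at infinity, so it has a nonzero coefficient of nonnegative index. By the previous argument, $\mathcal TW_\tau$ is zero-free in $\mathbb H\times\mathcal U$. Letting $\tau\to0$, Hurwitz's theorem gives $\mathcal TW\equiv0$.

For the last assertion, start from $(t_0t_1t_2)^M(Q+sP)$, which is zero-free by Lemma 3.4. Apply $\mathcal T$ in $t_0$, $t_1$ and $t_2$ in turn. The decay condition holds at each stage, and the results are not identically zero. Replacing $t$ by $Mt$ then gives a positive multiple of $\hat Q+s\hat P$. ∎

The forms $\hat P$ and $\hat Q$ have positive coefficients, so Algorithm 3.1 is well defined.

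## §4. Approximation Properties

The weights (3.3) are far from constant over the relevant exponents. However, they are nearly geometric over the exponents that matter at any one $t$, and this is sufficient.

**Lemma 4.1.** *If $\varepsilon$ is less than a sufficiently small absolute constant, then*

$$\hat Q(t)/\hat P(t)=(1+O(\varepsilon))\,F(t)\qquad\text{for all }t\in[\kappa^{-1},\kappa]^3.\tag{4.1}$$

*Proof.* By homogeneity we may take $t=e^x$ with $x\in V$ and $\|x\|_\infty\le2L$. Let $\nu_j^*=\lfloor x_j/h\rfloor$, so that $|\nu_j^*|+1\le4\varepsilon M$. Define

$$\beta_j=\log\frac{\gamma_{\nu_j^*+1}}{\gamma_{\nu_j^*}}=-\log\Big(1+\frac{\nu_j^*+1}M\Big)=O(\varepsilon),$$

and write $\gamma(\nu)=\gamma(\nu^*)e^{\beta\cdot(\nu-\nu^*)}\omega(\nu)$. The sequence $\log\gamma_l$ is concave, and its second differences are $O(1/M)$ for $|l|\le M/2$. Hence

$$0\le\omega(\nu)\le1,\qquad1-\omega(\nu)\le C\|\nu-\nu^*\|^2/M.\tag{4.2}$$

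The last bound follows by summing second differences if $\|\nu-\nu^*\|\le M/4$, and it is trivial otherwise. We now have

$$\frac{\hat Q(t)}{\hat P(t)}=\chi(e^{x+\beta})\,\frac{\mathbb E_1\omega}{\mathbb E_0\omega},\tag{4.3}$$

where $\mathbb E_0$ and $\mathbb E_1$ are averages over $\Lambda_0$ and $\Lambda_1$, weighted by the terms of $P(e^{x+\beta})$ and $Q(e^{x+\beta})$.

Put $\zeta=(h\nu^\circ-x-\beta^\circ)/\sqrt h$, which runs over a translate of $\sqrt h\Lambda_0$. Since $\log\phi$ is 1-Lipschitz, each set of weights, after multiplication by a constant, lies between $e^{-\|\zeta\|^2/2-\|\zeta\|}$ and $e^{-\|\zeta\|^2/2+\|\zeta\|}$. Comparing the sums with integrals gives $\mathbb E_l\|\zeta\|^2\le C$ for $l=0,1$.

As $\nu-\nu^*=\zeta/\sqrt h+\beta^\circ/h+O(1)$, it follows from (4.2) that

$$1-\mathbb E_l\omega\le\frac CM\Big(\frac1h+\frac{\varepsilon^2}{h^2}\Big)\le\frac{C\varepsilon}L\Big(1+\frac{\varepsilon^2}h\Big)\le C\varepsilon.$$

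Here we used $\varepsilon^2/h\le C_1(1+\log L)\le C_1L$.

Finally, $h\le\varepsilon$, so Lemma 3.3 gives $\chi(e^{x+\beta})=(1+O(\varepsilon))\phi(x)$. Also $|\log\phi(x)-f(x)|\le\delta\|x\|_\infty\le2\varepsilon$. Now (4.1) follows from (4.3). ∎

**Theorem 4.2.** *Let $\kappa\ge3$ and $0<\varepsilon\le1$. Every system with two constraints, in any number of variables, has a standard $(\kappa,\varepsilon)$-model in at most*

$$N(\kappa,\varepsilon)=C\,\varepsilon^{-1}\log\kappa\,\big(\varepsilon^{-1}+\log\log\kappa\big)\tag{4.4}$$

*variables, where $C$ is an absolute constant.*

*Proof.* Apply Algorithm 3.1 with $\varepsilon$ replaced by a sufficiently small absolute multiple of itself. Lemma 4.1 and Step 3 give (1.5), and $6M+2$ is bounded by (4.4). ∎

The theorem also has a primal form. Call $r=(r_0,r_1,r_2)$ *attainable* for $q$ if some $d$ satisfies $q_j(d)\le r_j$ for $j=0,1,2$. For problem (1.1), this means that the radii $\Delta=\sqrt{r_1}$ and $\xi=\sqrt{r_2}$ allow an objective value within $r_0/2$ of the unconstrained minimum.

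**Corollary 4.3.** *Under the assumptions of Theorem 4.2, there is a standard system $\tilde q$ in at most $N(5\kappa/\varepsilon,\varepsilon/2)$ variables with the following property. If $r\in[\kappa^{-1},\kappa]^3$ is attainable for one of $q$ and $\tilde q$, then $e^\varepsilon r$ is attainable for the other.*

*Proof.* Take a $(5\kappa/\varepsilon,\varepsilon/2)$-model. Suppose that $r$ is attainable for $q$ and that $e^\varepsilon r$ is not attainable for $\tilde q$. The attainable vectors form a convex set that is closed under increasing any component. So there is $t\ge0$ with $t\cdot r=1$ and $\sum t_j\tilde q_j(d)\ge e^\varepsilon$ for all $d$.

Put $t_j'=t_j+\varepsilon/(12r_j)$. The ratios of the $t'_j$ are at most $24\kappa^2/\varepsilon$, so the model inequality applies to $t'$ by homogeneity. It gives

$$e^\varepsilon\le F_{\tilde q}(t')\le e^{\varepsilon/2}F_q(t')\le e^{\varepsilon/2}\,t'\cdot r=e^{\varepsilon/2}(1+\varepsilon/4),$$

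which is false. The other direction is symmetric. ∎

## §5. Lower Bounds

In this section $m\ge1$ is arbitrary. We use a theorem of Warren (1968): if $K\ge p$, then $K$ real polynomials of degree at most $D$ in $p$ variables take at most $(4eDK/p)^p$ sign patterns that contain no zero.

**Theorem 5.1.** *For each $m\ge1$ there are positive constants $c_m,\varepsilon_m,\kappa_m$ such that the following hold for $\kappa\ge\kappa_m$ and $0<\varepsilon\le\varepsilon_m$.*

1) *There is a system for which every restriction to an affine subspace that is a $(\kappa,\varepsilon)$-model has at least $c_m(\log\kappa)^m$ variables.*

2) *There is a system for which every $(\kappa,\varepsilon)$-model has at least $c_m\log\kappa$ variables.*

3) *There is a system for which every $(\kappa,\varepsilon)$-model has at least $c_m(\log\kappa)^{m/2}(\log\log\kappa)^{-1/2}$ variables.*

*These systems can be chosen strictly convex, and standard when $m=2$.*

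*Proof.* Put $\varepsilon_m=\sigma=1/(100(m+1)^2)$, and fix $R>1$ so large that

$$\sum_{l\ge1}\big((m+1)l+1\big)^mR^{-l}\le\sigma.\tag{5.1}$$

Let $J=\lfloor\log\kappa/\log R\rfloor$. Let $\mathcal A$ be the set of $a\in\mathbb Z^{m+1}$ with $\sum a_j=0$ and $\max|a_j|\le J$. Its cardinality $K$ lies between $(J/m)^m$ and $(2J+1)^m$. The points $t(a)=(R^{a_0},\dots,R^{a_m})$ lie in the range (1.5).

Given a nonempty $\mathcal S\subseteq\mathcal A$, introduce for each $a\in\mathcal S$ a block $x_a\in\mathbb R^{m+1}$ with $\sum_jx_{a,j}=1$. On this affine space define

$$q_j(x)=\sum_{a\in\mathcal S}R^{-a_j}x_{a,j}^2,\qquad\text{so that}\qquad F_q(t(b))=\sum_{a\in\mathcal S}\Big(\sum_jR^{a_j-b_j}\Big)^{-1}.\tag{5.2}$$

The term $a=b$, if present, equals $1/(m+1)$. At most $((m+1)l+1)^m$ of the other terms have $\max_j(a_j-b_j)=l$, and each of these is at most $R^{-l}$. By (5.1), the other terms sum to at most $\sigma$.

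Each $q_j$ has a zero. Add to $q_j$ a positive multiple of the squared distance from that zero, so small that the values (5.2) increase by at most $\sigma$. The new functions are strictly convex with minimum zero, so for $m=2$ they are standard in suitable coordinates. For the new system,

$$\frac1{m+1}\le F_q(t(b))\le\frac1{m+1}+2\sigma\quad(b\in\mathcal S),\qquad F_q(t(b))\le2\sigma\quad(b\in\mathcal A\setminus\mathcal S).\tag{5.3}$$

For 1), take $\mathcal S=\mathcal A$, and suppose that the restriction to $\mathcal X$ is a model. For each $b$ there is $x^b\in\mathcal X$ with

$$\sum_{a,j}R^{b_j-a_j}(x^b_{a,j})^2\le\frac1{m+1}+4\sigma.\tag{5.4}$$

The block $a=b$ contributes $\frac1{m+1}+\sum_j\big(x^b_{b,j}-\frac1{m+1}\big)^2$ to the left-hand side. Hence $x^b_{b,0}\ge1/(2m+2)$.

Consider the $K\times K$ matrix $Y_{b,a}=R^{(b_0-a_0)/2}x^b_{a,0}$. Its diagonal entries are at least $1/(2m+2)$, and its rows have norm at most one by (5.4). Therefore

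$$\dim\mathcal X+1\ge\operatorname{rank}Y\ge\frac{(\operatorname{tr}Y)^2}{\|Y\|_F^2}\ge\frac K{(2m+2)^2},$$

which proves 1).

Now let $\tilde q$ be any model in $N$ variables. By (5.3), the number $F_{\tilde q}(t(b))-1/(2m+2)$ is positive for $b\in\mathcal S$ and negative for $b\in\mathcal A\setminus\mathcal S$. Adding a small positive multiple of $\|d\|^2$ to $\tilde q_0$ preserves these signs.

Let $S(t)$ be the resulting matrix of order $N+1$, as in Lemma 2.1. Its trailing block $S'(t)$ of order $N$ is positive definite, and $F_{\tilde q}=\det S/\det S'$. So the signs above are those of

$$\det S(t(b))-\frac{\det S'(t(b))}{2m+2}.\tag{5.5}$$

For 2), let $\mathcal S$ consist of the vectors $(l,-l,0,\dots,0)\in\mathcal A$ with $l$ even. Along the curve $t=(z,z^{-1},1,\dots,1)$, the expression in (5.5) is a Laurent polynomial with exponents between $-N-1$ and $N+1$. It changes sign at least $2J$ times for $z>0$, so $N\ge J-1$.

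For 3), suppose that every nonempty $\mathcal S$ has a model in at most $N$ variables. By adding dummy variables we may take exactly $N$. The $K$ expressions (5.5) are polynomials of degree at most $N+1$ in the $p=(m+1)(N+1)(N+2)/2$ entries of $S_0,\dots,S_m$. They take at least $2^K-1$ sign patterns.

By Warren's theorem, either $p>K$ or $2^K-1\le(4eK)^p$. In both cases $p$ is at least a constant times $K/\log K$, which proves 3). ∎

## §6. Discussion

For small fixed $\varepsilon$, a second constraint multiplies the worst-case dimension of the best subspace by a factor of order $\log\kappa$. It multiplies the worst-case size of the best model by at most $O(\log\log\kappa)$. A third constraint raises that size to at least $(\log\kappa)^{3/2-o(1)}$.

The saving is possible because matrices of order $N$ have about $N^2$ entries. The same count governs determinantal representations without any definiteness requirement (Boralevi et al., 2017). Theorem 4.2 shows that, with two constraints, convexity does not prevent nearly all these entries from being used. If the Hessians of the model must have a fixed bandwidth, then $p=O(N)$ in the last proof, and the lower bound for $m=2$ rises to order $\log^2\kappa/\log\log\kappa$.

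Theorem 4.2 is not limited to trust region problems. If $S_0,S_1,S_2$ are positive semidefinite with a definite sum and $v\ne0$, then the reciprocal of the compliance $v^T(t_0S_0+t_1S_1+t_2S_2)^{-1}v$ has the form (1.3). So the theorem also applies to this output of a structure made of three materials.

The advantage over subspaces is asymptotic in $\kappa$, and we have made no numerical tests. Algorithm 3.1 is a construction in exact arithmetic. It uses $O(M^2)$ values of $\Psi$, some of them outside the range (1.5). The model reproduces dual values and attainable levels, but it does not supply the minimizer $d$ of the original problem.

Three questions remain open.

- The factor $\log\log\kappa$ comes only from (3.4), and we do not know whether it is necessary.
- We do not know whether the dependence on $\varepsilon$ in (4.4) can be made polylogarithmic.
- For $m\ge3$, we have not determined the true exponent, which lies between $m/2$ and $m$. The proof of Lemma 2.2 factorizes a matrix polynomial in one variable, and it does not extend to that case.

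## References

[1] H. Al Daas and N.I.M. Gould, Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems, arXiv:2511.11135, 2025.

[2] D. Alpay, T. Bhattacharyya, A. Jindal and P. Kumar, A dilation theoretic approach to approximation by inner functions, *Bull. London Math. Soc.*, **55** (2023); arXiv:2203.10936.

[3] M.F. Bessmertnyĭ, On realizations of rational matrix functions of several complex variables, *Oper. Theory Adv. Appl.*, **134** (2002), 157–185.

[4] A. Boralevi, J. van Doornmalen, J. Draisma, M.E. Hochstenbach and B. Plestenjak, Uniform determinantal representations, *SIAM J. Appl. Algebra Geom.*, **1** (2017), 415–441.

[5] J. Borcea and P. Brändén, The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability, *Invent. Math.*, **177** (2009), 541–569.

[6] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in: *Numerical Optimization*, SIAM, Philadelphia, 1985, 71–82.

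[7] A. Cohen, W. Dahmen, M. Dolbeault and A. Somacal, Reduced order modeling for elliptic problems with high contrast diffusion coefficients, arXiv:2304.10971, 2023.

[8] N.I.M. Gould, S. Lucidi, M. Roma and Ph.L. Toint, Solving the trust-region subproblem using the Lanczos method, *SIAM J. Optim.*, **9** (1999), 504–525.

[9] G.N. Grapiglia, J. Yuan and Y. Yuan, A subspace version of the Powell–Yuan trust-region algorithm for equality constrained optimization, *J. Oper. Res. Soc. China*, **1** (2013), 425–451.

[10] A. Grinshpan, D.S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H.J. Woerdeman, Stable and real-zero polynomials in two variables, *Multidimens. Syst. Signal Process.*, **27** (2016), 1–26.

[11] J.W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.*, **60** (2007), 654–674.

[12] Y. Maday, A.T. Patera and G. Turinici, A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations, *J. Sci. Comput.*, **17** (2002), 437–446.

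[13] D. Plaumann and C. Vinzant, Determinantal representations of hyperbolic plane curves: an elementary approach, *J. Symbolic Comput.*, **57** (2013), 48–60.

[14] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*, Oxford University Press, New York, 1985.

[15] W. Rudin, *Function Theory in Polydiscs*, Benjamin, New York, 1969.

[16] D. Speyer, Horn's problem, Vinnikov curves, and the hive cone, *Duke Math. J.*, **127** (2005), 395–427.

[17] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.*, **133** (1968), 167–178.

[18] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.
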